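# Locally Adaptive Confidence Bands for Almost Every Function in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how narrow a confidence band can be when the function identified by a conditional moment restriction has an unknown Hölder exponent $t(x)\in(0,1)$ that changes with $x$. Existing results for these function classes assume a local self-similarity condition, and we show that no function satisfies it. We instead require coverage for almost every function, in the sense of prevalence. For arbitrary $t(\cdot)$, this is possible with width $\nu_n(\log n)^{t(x)}(\log n/n)^{t(x)/(2t(x)+1)}$ if and only if $\nu_n\to\infty$. The factor $(\log n)^{t(x)}$ has no counterpart in estimation or in globally adaptive inference. It disappears when $t(\cdot)$ is log-Hölder continuous, and we find the optimal power of $\log n$ between the two regimes. Our band needs only two conditional moments and allows nonsmooth moment functions. The lower bound holds for every procedure and every choice of the excluded functions.

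Keywords: confidence band, local adaptation, conditional moment, prevalence.
JEL Classification Codes: C12, C14

## 1. Introduction

Let a function $h_0$ on $[0,1]$ be determined by

$$\mathbb E[m(h_0(X_i),Z_i)\mid X_i]=0,\qquad Z_i=(Y_i,X_i), \tag{1}$$

where $m$ is known. Mean regression and quantile regression are the leading cases. If $h_0$ has Hölder exponent $t(x)$ at $x$, the benchmark accuracy for estimating it at all points at once is $\xi_n(t(x))$, where

$$\xi_n(s):=(\log n/n)^{s/(2s+1)}.$$

One would like a confidence band whose width follows this profile without knowledge of $t(\cdot)$.

Such a band cannot be honest over all functions (Low, 1997). For constant $t$, the accepted remedy is to discard a negligible set of functions and cover the remaining, self-similar ones (Giné and Nickl, 2010). Ročková and Rousseau (2023) localize self-similarity. Ito (2025) adopts their condition in model (1) and states a band of width $\nu_n\xi_n(t(x))$, with $\nu_n\to\infty$ arbitrarily slowly and with no regularity imposed on $t(\cdot)$. However, the localized class is empty (Proposition 2.2), so these coverage theorems apply to no function. They leave open whether a locally adaptive band can cover all but a negligible set of functions, and at what width.

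We answer both questions without choosing a new self-similarity class. The band may fail on any set that is *shy*, which is the translation-invariant analogue of a Lebesgue null set in a Banach space. We obtain three results.

First, we construct one band that covers almost every function in every pointwise Hölder space with exponents bounded away from 0 and 1. The exponent function may be discontinuous everywhere. The width is of order $\nu_n(\log n)^{t(x)}\xi_n(t(x))$, for any chosen $\nu_n\to\infty$.

Second, this width is optimal. If any band attains it with bounded $\nu_n$, then for some continuous $t(\cdot)$ the band fails on a set that is not shy. Hence no repair of the self-similarity condition that excludes only a shy set can support the width $\nu_n\xi_n(t(x))$ over the full Hölder classes for arbitrarily slow $\nu_n$.

Third, the price is governed by the modulus of continuity of $t(\cdot)$:

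| Bound on $\lvert t(x)-t(y)\rvert$, with $u=\lvert x-y\rvert$ | Optimal factor multiplying $\xi_n(t(x))$ |
|---|---|
| $O(1/\log(1/u))$ | any $\nu_n\to\infty$ |
| $(\gamma\log\log(1/u)+O(1))/\log(1/u)$ | $(\log n)^{\min\{\gamma/(2t(x)+1),\,t(x)\}}$, up to an arbitrarily small power of $\log n$ |
| none | $\nu_n(\log n)^{t(x)}$, for any $\nu_n\to\infty$ |

The new factor has a simple source. A band must recognize roughness at polynomially many locations. For a typical function to reveal its roughness at all of them, each location must carry about $\log n$ independent visible features. A bump of smoothness $s$ whose height is $A$ times the estimation error carries only about $A^{1/s}$ such features. Bumps with $A\lesssim(\log n)^s$ can therefore go unnoticed somewhere.

**Literature.** Globally adaptive bands are studied by Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012), Chernozhukov, Chetverikov, and Kato (2014), and Chen, Christensen, and Kankanala (2025). In this literature the excluded functions are shown to be negligible topologically or under a particular prior. Armstrong (2021) shows that a diverging factor is needed when the self-similarity constant is unspecified.

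The closest work is Patschkowski and Rohde (2019). They build locally adaptive density bands under a different, nonempty condition, which bounds the bias from below on every small interval. They undersmooth by more than $(\log n)^{2/\beta_*}$, where $\beta_*$ is a known lower bound on smoothness, and their genericity result concerns balls of constant exponent. They allow smoothness above one and use another notion of local regularity, so the two settings are not nested. To our knowledge, neither almost-everywhere coverage in variable-exponent spaces nor a lower bound valid for all negligible excluded sets has been obtained before.

Prevalence is due to Christensen (1972) and Hunt, Sauer, and Yorke (1992). Clausel and Nicolay (2010) use it for uniform irregularity in ordinary Hölder spaces, and Fraysse (2013) uses it for estimation rates. We also borrow four standard devices:

- the median-of-means principle (Nemirovsky and Yudin, 1983);
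- setting the width from an estimated exponent, as in Bull (2012);
- the entropy count of Kolmogorov and Tikhomirov (1959);
- the chi-square bound for mixtures (Ingster and Suslina, 2003).

The envelope in Appendix A is related to two-microlocal regularity (Jaffard, 1991).

**Organization of the paper.** Section 2 sets out the model and the coverage criterion. Section 3 presents the band and the lower bound. Section 4 discusses their scope. The main proofs are in the appendices.

**Notation.** We write $\ell=\log n$. A dyadic interval $I$ of level $j$ has length $|I|=2^{-j}$, and the intervals of each level partition $[0,1]$. Put $d(x,I)=\sup_{y\in I}|x-y|$ and $\operatorname{osc}_Ih=\sup_Ih-\inf_Ih$, and let $\operatorname{av}_I$ denote the Lebesgue average over $I$. A band $C_n$ is a family of random intervals $C_n(x)$, and $h\in C_n$ means that $h(x)\in C_n(x)$ for all $x$. Probabilities of such events are inner probabilities where needed. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

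## 2. Modeling framework

**2.1. The moment condition and the function spaces.** Under $\mathbb P_h$ the observations $Z_1,\dots,Z_n$ are i.i.d. The regressor has density $p$, and $Y_i$ given $X_i=x$ has law $Q(\cdot\mid x,h(x))$. The nuisance $(p,Q)$ is unknown. Let $\mu(\theta,v,x)=\int m(\theta,(y,x))\,Q(dy\mid x,v)$.

**Assumption 2.1.** The function $m(\theta,z)$ is measurable and nonincreasing in $\theta$. For each $M$ there is $\Gamma=\Gamma_M\ge1$ such that $\Gamma^{-1}\le p\le\Gamma$ and, for every $x$, on the set $\{|v|\le M,\ |\theta-v|\le1/\Gamma\}$:

1. $\mu(v,v,x)=0$ and $\int m(\theta,(y,x))^2\,Q(dy\mid x,v)\le\Gamma$;
2. the difference quotients of $\mu$ in $v$, and those of $-\mu$ in $\theta$, lie in $[\Gamma^{-1},\Gamma]$.

This holds in mean regression with bounded conditional variance. It also holds in quantile regression when the conditional error density is bounded above and away from zero near the origin. No smoothness in $x$ is required of the nuisance.

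An *exponent function* is any map $t:[0,1]\to[t_1,t_2]$ with $0<t_1\le t_2<1$. Let $\mathcal H^t$ be the Banach space with norm

$$\|h\|_t=\|h\|_\infty\vee\sup_{x\ne y}\frac{|h(y)-h(x)|}{|y-x|^{t(x)}}.$$

It is the union over $M$ and $\eta$ of the classes $\mathcal C(t,M,\eta)$ in Ito (2025), which go back to Gach, Nickl, and Spokoiny (2013).

Let $\mathcal T_\infty$ be the set of all exponent functions. For $0\le\gamma<\infty$, let $\mathcal T_\gamma$ contain those for which, with some $K_t\ge\gamma$,

$$|t(x)-t(y)|\le\omega(|x-y|)\quad\text{if }0<|x-y|\le1/e,\qquad \omega(u)=\frac{\gamma\log\log(1/u)+K_t}{\log(1/u)}. \tag{2}$$

The function $\omega$ is nondecreasing on $(0,1/e]$. The class $\mathcal T_0$ consists of the log-Hölder continuous exponents.

**2.2. The local self-similarity class.** Let $P_jh(x)$ be the Haar projection, that is, the average of $h$ over the level-$j$ interval containing $x$. Assumption 3.8 of Ito (2025) and Definition 1 of Ročková and Rousseau (2023) require that for every $x$ there be $\tau>0$ and $j_0$ with

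$$|P_jh(x)-h(x)|\ge\tau2^{-jt(x)}\qquad\text{for all }j\ge j_0. \tag{3}$$

**Proposition 2.2.** *If $t\le1$, no continuous function satisfies this requirement, even when $\tau$ and $j_0$ depend on $x$.*

*Proof.* Let $O_j$ be the set of interior points of level-$j$ intervals at which $|P_jh-h|<4^{-j}$. It is open, and by the mean value theorem it meets every level-$j$ interval. Thus $\bigcup_{i\ge j}O_i$ is open and dense for each $j$. By Baire's theorem some $x$ lies in infinitely many $O_j$, and (3) fails there. □

The proposition does not affect the posterior contraction results of those papers.

**2.3. Coverage and adaptivity.** A Borel set $S\subset\mathcal H^t$ is *shy* if some compactly supported probability measure $\Pi$ satisfies $\Pi\{f:g+f\in S\}=0$ for every $g\in\mathcal H^t$. Subsets of such sets are also called shy. A property holds for *almost every* $h$ if it fails only on a shy set. In finite dimensions, this is the same as holding Lebesgue almost everywhere.

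For $\gamma\in[0,\infty]$ and $s\in[0,1]$, define

$$\kappa(s)=\min\Big\{\frac{\gamma}{2s+1},\,s\Big\},\qquad\rho_n(s)=\ell^{\kappa(s)}\xi_n(s).$$

**Definition 2.3.** A band is *locally adaptive at rate $\nu_n\rho_n$* if for all $t_1,t_2,M$ and $\alpha>0$ there is $K$ such that

$$\liminf_n\ \inf_{t:[0,1]\to[t_1,t_2]}\ \inf_{\|h\|_t\le M}\mathbb P_h\big(|C_n(x)|\le K\nu_n\rho_n(t(x))\text{ for all }x\big)\ge1-\alpha.$$

It is *valid almost everywhere over $\mathcal T_\gamma$* at level $1-\alpha_0$ if, for each $t\in\mathcal T_\gamma$, almost every $h\in\mathcal H^t$ satisfies $\liminf_n\mathbb P_h(h\in C_n)\ge1-\alpha_0$.

## 3. Uniform inference at the optimal local width

**3.1. Construction of the band.** The inputs are $\gamma\in[0,\infty]$ and a sequence $1\le\nu_n\to\infty$. The choice $\gamma=\infty$ presumes nothing about $t$. Put $\lambda=\lambda_n=(\nu_n\wedge\ell)^{1/12}$.

Split each dyadic interval of level $j\ge16$ into $L_j=2^{\lceil\log_2j\rceil}$ equal *cells*. A *block* is a dyadic interval $B$ with $\ell^4/n\le|B|\le n^{-1/4}$. For large $n$, a block has $L\asymp\ell$ cells, and $L$ is a multiple of 16. In each cell $J$, solve the local moment equation:

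$$\hat\theta_J=\sup\Big\{\theta:\sum_{i:X_i\in J}m(\theta,Z_i)\ge0\Big\},$$

with $\hat\theta_J=0$ if the supremum is not finite. Let $\hat\theta_B^+$ and $\hat\theta_B^-$ be the $(L/16)$th largest and the $(L/16)$th smallest of these values in $B$. Set

$$\sigma_B=\sqrt{\frac{L}{n|B|}},\qquad\hat h_B=\frac{\hat\theta_B^++\hat\theta_B^-}2,\qquad\hat o_B=\hat\theta_B^+-\hat\theta_B^--2\lambda\sigma_B.$$

The statistic $\hat o_B$ is a lower confidence bound for $\operatorname{osc}_Bh$. The largest exponent at $x$ compatible with these bounds is

$$\hat t(x)=\sup\big\{s\in[0,1]:\hat o_B\le d(x,B)^s\text{ for all blocks with }d(x,B)\le n^{-1/8}\big\},$$

where $\sup\emptyset=0$. Blocks that do not contain $x$ are included, and the coverage proof depends on them.

Let $w_n(x)=\nu_n\rho_n(\hat t(x))$. Let $B(x)$ be the shortest block containing $x$ with $\lambda\sigma_B\le w_n(x)/2$. If there is none, take the longest block containing $x$. The band is

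$$C_n(x)=\big[\hat h_{B(x)}-w_n(x),\ \hat h_{B(x)}+w_n(x)\big]. \tag{4}$$

**3.2. Width and coverage.**

**Theorem 3.1.** *Let Assumption 2.1 hold. If $0<\gamma<\infty$, suppose also that $\nu_n\ge\ell^{c_0}$ for some $c_0>0$. Fix $t_1,t_2$ and $M\ge2$. The band (4) has the following properties.*

1. *For all large $n$, all $t:[0,1]\to[t_1,t_2]$ and all $h$ with $\|h\|_t\le M$,*
$$\mathbb P_h\big(|C_n(x)|\le C\nu_n\rho_n(t(x))\text{ for all }x\big)\ge1-1/n.$$
2. *For each such $t$ in $\mathcal T_\gamma$ there are a compactly supported probability $\Pi_t$ on the unit ball of $\mathcal H^t$, not depending on $M$, and Borel sets $\mathcal G_n(t,M)$ such that, for all large $n$,*
$$\inf_{h\in\mathcal G_n(t,M)}\mathbb P_h(h\in C_n)\ge1-\frac1n,\qquad\sup_{\|g\|_t\le M-1}\Pi_t\{f:g+f\notin\mathcal G_n(t,M)\}\le\frac1{n^2}.$$
3. *For every $t\in\mathcal T_\gamma$ and almost every $h\in\mathcal H^t$, we have $\mathbb P_h(h\in C_n)\to1$.*

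*The thresholds for $n$ depend only on $t_1,t_2,M,\Gamma_M,\gamma,(\nu_n)$ and, when $\gamma<\infty$, on $K_t$.*

*Proof.* See Appendix B.1. □

Part 2 gives honesty over classes whose complements have polynomially small mass under every bounded translate of one prior. The classes are given explicitly in (B.3).

**3.3. The lower bound.** Consider Gaussian regression: $X_i$ is uniform on $[0,1]$, and $Y_i-h(X_i)$ is standard normal and independent of $X_i$. This model satisfies Assumption 2.1 for both the mean and the median.

**Theorem 3.2.** *Fix $\gamma\in[0,\infty]$, $s\in(0,1)$, $\alpha\in(0,1)$ and $K\ge1$. Let $C_n$ be any band in Gaussian regression. Suppose that, for infinitely many $n$,*

$$\mathbb P_h\big(|C_n(x)|>K\rho_n(s)\big)\le\alpha \tag{5}$$

*for all $x$ and $h$ such that $\|h\|_{t'}\le1$ for some $t':[0,1]\to[s/2,s]$ with $t'(x)=s$. Then there is a continuous $t\in\mathcal T_\gamma$ for which the set*

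$$\big\{h\in\mathcal H^t:\liminf_n\mathbb P_h(h\in C_n)\le4\alpha\big\}$$

*is not shy.*

*Proof.* See Appendix B.2. □

Condition (5) is weak. It concerns one value of the exponent, one point at a time, and a subsequence of sample sizes.

**Corollary 3.3.** *In Gaussian regression, let $\gamma\in\{0,\infty\}$, $\alpha_0\in(0,1)$ and $\nu_n>0$. A band that is locally adaptive at rate $\nu_n\rho_n$ and valid almost everywhere over $\mathcal T_\gamma$ at level $1-\alpha_0$ exists if and only if $\nu_n\to\infty$. For $0<\gamma<\infty$, the condition $\nu_n\to\infty$ is necessary, and $\nu_n\ge\ell^{c_0}$ is sufficient for any $c_0>0$.*

*Proof.* Sufficiency is Theorem 3.1. If $\nu_n$ is bounded along a subsequence, local adaptivity gives (5) for every $\alpha$ with a suitable $K$. Apply Theorem 3.2 with $4\alpha<1-\alpha_0$. □

**Remark 3.4.** Suppose that $t(\cdot)$ is unrestricted and that one factor multiplies $\xi_n(t(x))$ at all points, as in Ito (2025). That factor must grow faster than $(\log n)^s$ for every $s<1$, and $\log n$ suffices. The lower bound applies in particular to credible bands from any posterior or quasi-posterior.

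## 4. Discussion

Uniform and locally adaptive inference is possible for almost every function, with no condition on how smoothness varies. Its exact additional cost is $(\log n)^{t(x)}$ times a diverging factor.

The results have the following limits.

- The regressor is scalar and exogenous, and the exponents stay away from 0 and 1.
- The shy set in Theorem 3.1 may depend on the nuisance $(p,Q)$, although the band and $\Pi_t$ do not.
- The lower bound uses the width requirement on whole Hölder balls, including functions that the band need not cover.
- For $0<\gamma<\infty$ we determine the power of $\log n$, but not the lower-order factors.
- The band is conservative and has not been tuned for finite samples.

Whether a quasi-posterior credible band attains the optimal width remains open.

# Appendices

## A. Controlling local oscillation

Fix $t$. The *envelope* of a dyadic interval is

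$$b(I)=\inf_{z\in[0,1]}d(z,I)^{t(z)}.$$

A dyadic interval $D$ is *critical* if it is maximal among those with $b(D)\le r_D:=\sqrt{\ell/(n|D|)}$. Define $s_D$ by $|D|^{s_D}=r_D$. We drop the subscript when $D$ is fixed.

**Lemma A.1.** *The following hold for large $n$.*

1. *We have $(|I|/2)^{t_2}\le b(I)\le|I|^{t_1}$ and $\operatorname{osc}_Ih\le2\|h\|_t\,b(I)$. If $I'$ is the parent of $I$, then $b(I)\le b(I')\le3b(I)$.*
2. *The critical intervals partition $[0,1]$. Each satisfies*
$$r/5\le b(D)\le r=\xi_n(s),\qquad|D|=(\ell/n)^{1/(2s+1)},\qquad t_1-o(1)\le s\le t_2+o(1).$$
*In particular, $D$ is a block and $|D|\le n^{-1/3}$.*
3. *Let $D$ be critical, and let $B\supset D$ and $I\subset B$ be dyadic, with $|B|\le\ell^4|D|$ and $|I|\ge|B|/\ell^2$. Then $b(I)\ge cr(|I|/|B|)^s$.*
4. *Let $t\in\mathcal T_\gamma$ with $\gamma<\infty$. If $|I|\ge1/n$ and $d(x,I)\le2|I|$, then $c\ell^{-\gamma}|I|^{t(x)}\le b(I)\le2|I|^{t(x)}$.*

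*Proof.* Part 1 follows from the definitions, using $d(z,I)\ge|I|/2$ and $d(z,I')\le d(z,I)+|I|\le3d(z,I)$.

For part 2, the defining inequality holds on all sufficiently short intervals and fails on $[0,1]$. This gives the partition. Its failure on the parent of $D$ gives $3b(D)>r/\sqrt2$. The two identities follow from the definition of $s$. The range of $s$ follows from $(|D|/2)^{t_2}\le r\le5|D|^{t_1}$.

For part 3, fix $z$ and note that $d(z,B)^{t(z)}\ge b(B)\ge r/5$. Suppose first that $t(z)\le s+1/\log\ell$. Since $d(z,B)\le3d(z,I)|B|/|I|$,

$$d(z,I)^{t(z)}\ge\frac r5\Big(\frac{|I|}{3|B|}\Big)^{t(z)}\ge\frac r{15e^2}\Big(\frac{|I|}{|B|}\Big)^s.$$

Otherwise $s/t(z)\le1-1/\log\ell$, so that $d(z,B)\ge c|D|^{1-1/\log\ell}\ge2|B|$. Then $d(z,I)\ge d(z,B)/2$, and hence $d(z,I)^{t(z)}\ge r/10$.

For part 4, the upper bound follows by taking $z=x$. For any $z$, put $u=d(z,I)\ge|I|/2$, so that $|z-x|\le5u$. If $5u>1/e$, then $u^{t(z)}\ge1/(5e)$. Otherwise (2) gives $u^{t(z)}\ge u^{t(x)}u^{\omega(5u)}\ge c|I|^{t(x)}\ell^{-\gamma}$. □

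## B. Theoretical background

### B.1. Proofs of the results in Section 3.2

Throughout, $n$ is large and $\|h\|_t\le M$. Uniformly over blocks $B$ and their cells $J$, we have $\operatorname{osc}_Jh\to0$ and $\lambda\sigma_B\to0$. By Assumption 2.1, the equation

$$\int_J\mu(\theta,h(y),y)\,p(y)\,dy=0$$

has a unique root $\theta_J(h)$ in $[\inf_Jh,\sup_Jh]$. Let $\Delta_B(h)$ be the $(L/8)$th largest minus the $(L/8)$th smallest of these roots over the cells of $B$.

**Lemma B.1.** *With $\mathbb P_h$-probability at least $1-1/n$, all blocks $B$ and all $x\in B$ satisfy*

$$|\hat h_B-h(x)|\le\lambda\sigma_B+\operatorname{osc}_Bh,\qquad\Delta_B(h)-4\lambda\sigma_B\le\hat o_B\le\operatorname{osc}_Bh. \tag{B.1}$$

*Moreover, $\theta_J$ is continuous in the supremum norm on the ball of radius $M$. If $h'$ is in that ball and $0\le h'-h\le1/(2\Gamma)$ on $J$, then*

$$\theta_J(h')-\theta_J(h)\ge\Gamma^{-4}\operatorname{av}_J(h'-h). \tag{B.2}$$

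*Proof.* Every cell has $n|J|\ge\ell^2$. By the binomial Chernoff bound, all cells contain at least $n|J|/(2\Gamma)$ observations, except on an event of probability $o(1/n)$.

Fix $B$ and condition on which of its cells, if any, contains each $X_i$. Assume that the cells of $B$ satisfy the count bound. The estimates in distinct cells are then independent. The cell averages of $m(\theta_J\pm\lambda\sigma_B,Z_i)$ have means of sign $\mp$ and of modulus at least $\lambda\sigma_B/\Gamma$. Their variances are at most $2\Gamma^2\sigma_B^2$.

Call $J$ *bad* if $|\hat\theta_J-\theta_J|>\lambda\sigma_B$. By monotonicity of $m$ and Chebyshev's inequality, this has probability at most $4\Gamma^4/\lambda^2$. The probability of $L/16$ or more bad cells is therefore at most $2^L(4\Gamma^4/\lambda^2)^{L/16}\le n^{-3}$. There are at most $n$ blocks, so with probability at least $1-1/n$ each block has fewer than $L/16$ bad cells.

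On that event, one of the $L/16$ largest estimates comes from a good cell. Hence $\hat\theta_B^+\le\sup_Bh+\lambda\sigma_B$. Also, at least $L/16$ of the cells with the $L/8$ largest roots are good. Hence $\hat\theta_B^+$ is at least the $(L/8)$th largest root minus $\lambda\sigma_B$. Together with the symmetric bounds for $\hat\theta_B^-$, this gives (B.1).

Finally, put $\theta=\theta_J(h)$ and $\theta'=\theta_J(h')$. If $\sup_J|h'-h|\le1/(2\Gamma)$, then

$$\int_J[\mu(\theta,h',\cdot)-\mu(\theta',h',\cdot)]\,p=\int_J[\mu(\theta,h',\cdot)-\mu(\theta,h,\cdot)]\,p.$$

The bounds on difference quotients give $|\theta'-\theta|\le\Gamma^2\sup_J|h'-h|$ and (B.2). □

*Proof of Theorem 3.1, part 1.* The function $\kappa$ is 6-Lipschitz. So, for large $n$, $\log\rho_n$ is decreasing and $2\ell$-Lipschitz on $[0,1]$. On the event (B.1), a block with $d(x,B)\le n^{-1/8}$ satisfies

$$\hat o_B\le2M\,d(x,B)^{t(x)}\le d(x,B)^{t(x)-8\log(2M)/\ell}.$$

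Thus $\hat t(x)\ge t(x)-8\log(2M)/\ell$, and $w_n(x)\le(2M)^{16}\nu_n\rho_n(t(x))$. □

For a critical interval $D$, put

$$\delta_D=(2s+1)^2\,\frac{\kappa(s)\log\ell+10\log\lambda}{\ell}=O\Big(\frac{\log\ell}\ell\Big).$$

Let $\mathcal G_n(t,M)$ be the set of $h$ with $\|h\|_t\le M$ such that every critical $D$ has a block $B$ with

$$u:=\sup_{x\in D}d(x,B)\le n^{-1/8},\qquad\Delta_B(h)\ge8\lambda\sigma_B\vee2u^{s+\delta_D}. \tag{B.3}$$

This set is closed, by Lemma B.1.

**Lemma B.2.** *If $h\in\mathcal G_n(t,M)$, then $h\in C_n$ on the event (B.1).*

*Proof.* Let $x\in D$, with $D$ critical, and take $B$ from (B.3). Then $\hat o_B\ge\Delta_B(h)/2\ge d(x,B)^{s+\delta_D}$, so $\hat t(x)\le s+\delta_D<1$. Concavity of $s\mapsto s/(2s+1)$ gives

$$\xi_n(s+\delta_D)\ge r\exp\{-\ell\delta_D/(2s+1)^2\}=r\ell^{-\kappa(s)}\lambda^{-10}.$$

Since $\nu_n\ge\lambda^{12}$ and $\delta_D\log\ell\to0$, we obtain $w_n(x)\ge\lambda^2r/2$.

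The block $D$ has $\sigma_D\asymp r$, so $\lambda\sigma_D\le w_n(x)/2$. It follows that $B(x)\subset D$ and $\lambda\sigma_{B(x)}\le w_n(x)/2$. Therefore

$$|\hat h_{B(x)}-h(x)|\le w_n(x)/2+2Mr\le w_n(x).\qquad\square$$

**The measure $\Pi_t$.** Placing an independent bump of height $b(I)$ on every $I$ need not give a function in $\mathcal H^t$. The envelope can stay constant over many levels, and the bumps then accumulate. We damp the bumps along such stretches and add a sparse family of undamped bumps that overwrite one another.

Define the *rank* $a(I)=\lfloor\log_2(1/b(I))\rfloor$. It does not decrease from parent to child, and each rank contains finitely many intervals. Let $k(I)$ be the number of strict ancestors of $I$ with the same rank.

At each level $j\ge16$, group the intervals by their common ancestor of length $L_j2^{-j}$. In each group, *select* one interval that maximizes the $(L_j/2)$th largest envelope among its cells. Call the cells of selected intervals *marked*.

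Let $\varphi$ vanish outside $(0,1/2)$, equal $1/2$ on $[1/8,3/8]$, and be linear on $[0,1/8]$ and on $[3/8,1/2]$. Let $\varphi_I$ be $\varphi$ with its argument rescaled from $[0,1]$ to $I$. Put

$$\chi_I=\varphi_I\Bigg\{\frac1{(1+k(I))^2}+\mathbf 1\{I\text{ marked}\}\prod_{\substack{J\subsetneq I\text{ marked}\\ a(J)=a(I)}}(1-\varphi_J)\Bigg\}.$$

**Lemma B.3.** *There is $C_*=C_*(t_1,t_2)$ such that $\|\sum_Iu_Ib(I)\chi_I\|_t\le C_*\sup_I|u_I|$ for every bounded array $(u_I)$.*

*Proof.* Assume $|u_I|\le1$, and let $f_a$ be the sum over intervals of rank $a$. Those that contain a given point form a chain with distinct values of $k(I)$. For numbers $\phi_i\in[0,1]$, telescoping gives $\sum_i\phi_i\prod_{i'>i}(1-\phi_{i'})\le1$. Hence $\sum_{a(I)=a}\chi_I\le2$ and $\|f_a\|_\infty\le2^{1-a}$. The product rule and the same telescoping bound give, for almost every $z$,

$$\sum_{a(I)=a}|\chi_I'(z)|\le3\sum_{a(I)=a}|\varphi_I'(z)|\le\frac{24}{\min\{|I|:z\in I,\ a(I)=a\}}.$$

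Fix $x\ne y$, and put $u=|x-y|$ and $s=t(x)$. Suppose that $2^{-a-1}\ge(2u)^s$. An interval of rank $a$ that meets the segment between $x$ and $y$ satisfies $2^{-a-1}<b(I)\le(u+|I|)^s$. So $|I|\ge2^{-(a+1)/s}/2$, and

$$|f_a(x)-f_a(y)|\lesssim u\,2^{a(1/s-1)}.$$

Because $s\le t_2<1$, these terms grow geometrically in $a$ and sum to $O(u^s)$. The remaining ranks contribute $O(u^s)$ by the bound on $\|f_a\|_\infty$. □

Let $\varepsilon_j=\sup_{n\ge2^j\vee3}\lambda_n^{-1}$, which decreases to zero. Let the $U_I$ be independent and uniform on $[-1,1]$. Define $\Pi_t$ as the law of

$$f=C_*^{-1}\sum_I\varepsilon_{\mathrm{level}(I)}\,b(I)\,U_I\,\chi_I.$$

By Lemma B.3, $\|f\|_t\le1$, and the levels beyond $j$ contribute at most $\varepsilon_j$ to the norm. So $f$ is a continuous $\mathcal H^t$-valued function on a compact cube, and $\Pi_t$ has compact support. Also, $\varepsilon_j\ge1/\lambda_n$ at the levels of all blocks and their cells.

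**Lemma B.4.** *Under the conditions of Theorem 3.1, let $t\in\mathcal T_\gamma$, $\|g\|_t\le M-1$ and $h=g+f$. For each critical $D$, the $\Pi_t$-probability that no block satisfies (B.3) is at most $n^{-3}$.*

*Proof.* We will use

$$|D|^{\delta_D}=(1+o(1))\big(\ell^{\kappa(s)}\lambda^{10}\big)^{-(2s+1)},\qquad\ell^{\delta_D}\to1. \tag{B.4}$$

*Step 1: anti-concentration.* Suppose that $3L/8$ cells of a block $B$ satisfy $b(J)\operatorname{av}_J\chi_J\ge cy$. We claim that

$$\Pi_t\big(\Delta_B(h)<\lambda^{-2}y\big)\le n^{-3}. \tag{B.5}$$

Condition on all coefficients except the $U_J$ of these cells. Their roots $\theta_J(h)$ are then independent. By (B.2), each root increases in its own $U_J$ with slope at least $cy/\lambda$. It therefore falls in a given interval of length $2\lambda^{-2}y$ with probability at most $C/\lambda$.

If $\Delta_B(h)<\lambda^{-2}y$, then at least $3L/4$ of all the roots lie within $\lambda^{-2}y$ of each other. At least $L/8$ of them come from the designated cells. Choose these cells and compare each root with the first one. This bounds the probability by $2^L(C/\lambda)^{L/8-1}\le n^{-3}$.

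*Step 2: the case $\kappa(s)=s$.* This step uses no regularity of $t$. Let $B\supset D$ be the dyadic interval with $\lambda^8\ell^{2s}\le|B|/|D|<2\lambda^8\ell^{2s}$, and let $j$ be its level. It is a block, and (B.4) gives

$$\lambda\sigma_B\lesssim\lambda^{-3}r\ell^{-s},\qquad|B|^{s+\delta_D}\lesssim\lambda^{-10}r\ell^{-s},\qquad(L|B|)^{s+\delta_D}\lesssim\lambda^{-10}r. \tag{B.6}$$

(a) Suppose that at least half of the cells $J$ of $B$ have $b(J)\le b(B)/2$. For such a cell, $a(J)>a(B)$. Its ancestor $I$ that lies $k=k(J)$ generations above it is therefore contained in $B$. Lemma A.1(3) gives $b(J)\ge b(I)/2\gtrsim r(2^k/L)^s$. Hence

$$b(J)\operatorname{av}_J\chi_J\gtrsim r\ell^{-s}\,2^{ks}(1+k)^{-2}\gtrsim r\ell^{-s}.$$

Apply (B.5) with $y=r\ell^{-s}$. Since $u\le|B|$, (B.6) shows that $B$ satisfies (B.3) outside an event of probability $n^{-3}$.

(b) Otherwise, more than half of the cells of $B$ have $b(J)\ge r/10$. The selected interval $B'$ in the group of $B$ then has at least $L/2$ cells with $b(J)\ge r/10$, and these cells are marked.

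Let $J$ be one of them. A marked $J'\subsetneq J$ of the same rank has $|J'|^{t_1}\ge b(J')\ge r/20$. It is therefore a cell of a selected interval with level in $(j,C\ell]$. Let $N(z)$ count the selected intervals at those levels that contain $z$. Then $\chi_J\ge\varphi_J2^{-N}$.

At a level $i>j$, either $B'$ is a union of groups or it contains at most one selected interval. Consequently

$$\operatorname{av}_{B'}N\le\sum_{j<i\le C\ell}\big(2^{j-i}\vee L_i^{-1}\big)\le1+C\ell/j\le C_1.$$

By Markov's inequality, all but $L/8$ cells of $B'$ have $\operatorname{av}_JN\le8C_1$. On such a cell, $N\le64C_1$ on at least seven eighths of its length, while $\varphi_J=1/2$ on a quarter of it. Thus at least $3L/8$ cells satisfy $b(J)\operatorname{av}_J\chi_J\gtrsim r$.

Apply (B.5) to $B'$ with $y=r$. We have $\sigma_{B'}=\sigma_B$ and $u\le L|B|\le n^{-1/8}$. By (B.6), $B'$ satisfies (B.3) outside an event of probability $n^{-3}$.

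*Step 3: the case $\kappa(s)=\gamma/(2s+1)$.* Here $\gamma<\infty$. Fix $\beta\in(0,1/10]$ such that $\ell^{\gamma\beta}(1+\gamma\log\ell)^2\le\lambda$ for large $n$. This is automatic if $\gamma=0$. If $\gamma>0$, it is possible because $\nu_n\ge\ell^{c_0}$.

Consider the siblings $B$ of ancestors of $D$ that satisfy

$$|D|^{1-\beta/2}\le|B|\le|D|^{1-\beta}/2.$$

They are disjoint blocks, there are at least $c\ell$ of them, and each has $u\le2|B|\le n^{-1/8}$.

Take $x\in D$. From $|D|^s\le5|D|^{t(x)}$ we get $|B|^{t(x)}\ge|B|^s/5$. Apply Lemma A.1(4) to $B$ and to its largest ancestor of the same rank. This gives $b(B)\gtrsim\ell^{-\gamma}|B|^s$ and $k(B)\lesssim1+\gamma\log\ell$. Therefore

$$y_B:=b(B)(1+k(B))^{-2}\gtrsim\lambda^{-1}\ell^{-\gamma(1-\beta)}|B|^s.$$

By (B.4), $u^{s+\delta_D}\lesssim\lambda^{-9}\ell^{-\gamma(1-\beta)}|B|^s$. Also, $\sigma_B\lesssim r\le n^{-c}|B|^s$. So $\Delta_B(h)\ge\lambda^{-2}y_B$ implies (B.3).

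Condition on all coefficients except the $U_B$ of these blocks. Let $\theta^{(1)}$ be the $(L/8)$th largest root among the $L/4$ cells on which $\varphi_B=1/2$. Let $\theta^{(0)}$ be the $(L/8)$th largest root in the right half of $B$. Both lie between the two order statistics that define $\Delta_B$, so $\Delta_B(h)\ge|\theta^{(1)}-\theta^{(0)}|$.

The value $\theta^{(0)}$ does not depend on $U_B$. By (B.2), $\theta^{(1)}$ increases in $U_B$ with slope at least $cy_B/\lambda$. The events $\{\Delta_B(h)<\lambda^{-2}y_B\}$ are thus conditionally independent, each with probability at most $C/\lambda$. All of them occur with probability at most $(C/\lambda)^{c\ell}\le n^{-3}$. □

*Proof of Theorem 3.1, parts 2 and 3.* There are at most $n$ critical intervals, so Lemmas B.1, B.2 and B.4 give part 2.

For part 3, let $S_M$ be the set of $h$ with $\|h\|_t\le M$ that lie outside $\mathcal G_n(t,M)$ for infinitely many $n$. These sets are Borel. They increase with $M$, because (B.3) does not involve $M$. For any $g$ and any $M\ge\|g\|_t+2$, the Borel–Cantelli lemma gives $\Pi_t\{f:g+f\in S_M\}=0$. Hence $\bigcup_MS_M$ is shy, and coverage tends to one outside it. □

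### B.2. Proofs of the results in Section 3.3

*Proof of Theorem 3.2.* We construct $t$, a number $\epsilon>0$, and a random $g\in\mathcal H^t$. For every $f$ with $\|f\|_t\le\epsilon$, the band will fail at $f+g$ with probability at least $1/2$.

*Step 1: the exponent function.* For a sample size $n$, put

$$\xi=\xi_n(s),\quad\delta=\xi^{1/s},\quad A=\frac{10K\ell^{\kappa(s)}}\alpha,\quad H=A\xi,\quad R=H^{1/s},\quad\eta=\frac\delta{128A^2}.$$

Then $n\delta\xi^2=\ell$, $n\eta H^2=\ell/128$ and $A^{1/s}\lesssim\ell$. For large $n$, we also have $\eta<\delta<R\le n^{-1/3}$.

Choose rapidly increasing sample sizes $n_1<n_2<\cdots$ at which (5) holds, with $n_1$ large. For $n=n_i$, place $\lceil n^{1/4}\rceil$ disjoint *islands* $[x_k-R,x_k+R]$ in $(2^{-i},2^{1-i})$. Each island uses the parameters of its own $n$. Put $t=s$ off the islands. On island $k$, define $t$ by

$$(|x-x_k|\vee\eta)^{t(x)}=H. \tag{B.7}$$

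Then $t=s$ at the endpoints of each island. With $\gamma'=(2s+1)\kappa(s)\le\gamma$, we have on the island

$$0\le s-t\le\frac{s\log(R/\eta)}{\log(1/\eta)}\le\frac{\gamma'\log\log(1/\eta)+C}{\log(1/\eta)}. \tag{B.8}$$

The function $s-t$ is a sum of nonnegative bumps with disjoint supports, so it suffices to check (2) for each bump. For $|x-y|\ge\eta$, this follows from (B.8) and the monotonicity of $\omega$. For $|x-y|<\eta$, the bump has Lipschitz constant $O(1/(\eta\ell))$, so its increment is $O(1/\log(1/|x-y|))$. Thus $t\in\mathcal T_{\gamma'}\subset\mathcal T_\gamma$. In particular $t$ is continuous, and it takes values in $[s/2,s]$.

*Step 2: a small net on each island.* Let $\|f\|_t\le\epsilon\le1/100$. Let $c_kf$ be the affine function that agrees with $f$ at the endpoints of island $k$. On the island, $c_kf$ is $s$-Hölder with constant $\epsilon$. Let $T_kf$ equal $f-c_kf$ on the island and zero elsewhere.

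The function $T_kf$ is $f-c_kf$ composed with the nearest-point projection onto the island. Since $t\le s$, with equality at the endpoints,

$$\|T_kf\|_t\le2\epsilon,\qquad\|T_kf\|_\infty\le2\epsilon H.$$

Define the tolerance

$$\tau(u)=\frac\xi{16}\max\{(u/\delta)^s,\ (\delta/u)^{1/4}\}.$$

Say that two functions *match* on island $k$ if they differ by at most $\tau(|y-x_k|)$ whenever $\eta\le|y-x_k|\le R$. We claim that, for a small fixed $\epsilon$, there is a set $\mathcal N_k\subset\{T_kf:\|f\|_t\le\epsilon\}$ with at most $n^{1/8}$ elements such that every $T_kf$ matches one of them.

Cover the region by the $O(\log\ell)$ intervals $\{u\le\pm(y-x_k)\le2u\wedge R\}$, where $u=\eta,2\eta,4\eta,\dots$ and $u<R$. Divide each into $q=\lceil(32\epsilon H/\tau(u))^{1/s}\rceil\le\ell^2$ equal pieces. By (B.7) and (B.8), for $x,y$ in one piece,

$$|T_kf(x)-T_kf(y)|\le2\epsilon Hq^{-t(x)}\le4\epsilon Hq^{-s}\le\tau(u)/8.$$

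Round the values at the $q+1$ grid points down to multiples of $\tau(u)/8$. There are at most $(q+2)3^q\le e^{3q}$ possible codes. Two functions with the same code differ on the interval by at most $\tau(u)/2\le\tau(|y-x_k|)$.

Summing over the intervals, the logarithm of the number of joint codes is at most

$$C(\epsilon A)^{1/s}\sum_u\min\{\delta/u,\ (u/\delta)^{1/(4s)}\}+O(\log\ell)\le C'\epsilon^{1/s}\ell+O(\log\ell).$$

This is at most $\ell/8$ when $\epsilon$ is small and $n_1$ is large. Taking one representative of each code proves the claim.

*Step 3: the random translation.* Let $S_k(y)=H(1-|y-x_k|/\eta)_+$. For any $x$, put $u=|x-x_k|\vee\eta$. Then $H\le u^{t(x)}$, and

$$|S_k(y)-S_k(x)|\le H\min\{1,|y-x|/u\}\le|y-x|^{t(x)}.$$

So $\|S_k\|_t\le1$. Draw $e_k$ uniformly from $\mathcal N_k$ and $V_k$ uniformly from $[0,1]$, all independently. Summing over all islands, set

$$g=\sum_k(V_kS_k/10-e_k).$$

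The series converges uniformly. At most two terms contribute to any increment, so $\|g\|_t\le1/5+4\epsilon$.

Now fix $f$ with $\|f\|_t\le\epsilon$ and put $h=f+g$, so that $\|h\|_t\le1/4$. For $n=n_i$, let $\mathcal K$ be the set of islands of that sample size on which $e_k$ matches $T_kf$. These islands match independently, each with probability at least $n^{-1/8}$. Hence $|\mathcal K|\ge n^{1/8}/2$ with probability tending to one. The set $\mathcal K$ does not depend on the $V_k$.

*Step 4: smooth alternatives.* For $k\in\mathcal K$, put $\zeta=T_kf-e_k$. On the island, $h=c_kf+\zeta+V_kS_k/10$. Let $\bar\zeta(y)$ be $\zeta(y)$ truncated to the interval $[-|y-x_k|^s/16,\ |y-x_k|^s/16]$, and put

$$h_k=h-\zeta-V_kS_k/10+\bar\zeta.$$

This function does not depend on $V_k$. Maxima and minima preserve Hölder bounds, so

$$\|h_k\|_t\le1/4+4\epsilon+1/10+1/16<1/2.$$

On the island, $|h_k(y)-h_k(x_k)|\le(\epsilon+1/16)|y-x_k|^s$. For $y$ outside it, passing through the nearer endpoint gives $|h_k(y)-h_k(x_k)|\le|y-x_k|^s$. Thus $\|h_k\|_{t'}\le1$, where $t'=t$ except that $t'(x_k)=s$. Condition (5) therefore applies to $h_k$ at $x_k$.

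The difference $h-h_k$ vanishes for $|y-x_k|\ge\delta$, because a matched $\zeta$ is not truncated there. Its modulus is at most $\tau(|y-x_k|)$ for $\eta\le|y-x_k|\le\delta$, and at most $H\le1$ everywhere. Hence

$$n\|h-h_k\|_2^2\le\frac{4n\delta\xi^2}{256}+2n\eta H^2=\frac\ell{32}.$$

Let $\Lambda_k$ be the likelihood ratio of $\mathbb P_{h_k}$ with respect to $\mathbb P_h$. In Gaussian regression,

$$\mathbb E_h\Lambda_k\Lambda_{k'}=\Big(\int_0^1e^{(h_k-h)(h_{k'}-h)}\Big)^n.$$

This equals 1 for $k\ne k'$. For $k=k'$ it is at most $\exp(2n\|h-h_k\|_2^2)\le n^{1/16}$. When $|\mathcal K|\ge n^{1/8}/2$, the mixture $|\mathcal K|^{-1}\sum_{k\in\mathcal K}\mathbb P_{h_k}$ therefore has chi-square divergence at most $2n^{-1/16}$ from $\mathbb P_h$.

*Step 5: failure of coverage.* Let $\pi_n(h)$ be the $\mathbb P_h$-probability that $h(x_k)\in C_n(x_k)$ at all centers belonging to sample size $n$. This is a Borel function of $h\in C[0,1]$, and $\pi_n(h)\ge\mathbb P_h(h\in C_n)$. When $|\mathcal K|\ge n^{1/8}/2$, Step 4 gives

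$$\pi_n(h)\le\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb P_{h_k}\big(h(x_k)\in C_n(x_k)\big)+o(1).$$

Integrate the $k$th term over $V_k$. The law $\mathbb P_{h_k}$ stays fixed, while $h(x_k)$ is uniform on an interval of length $H/10=K\rho_n(s)/\alpha$. By (5), the integral is at most $\alpha+\alpha$.

Thus $\limsup_i\mathbb E_g\pi_{n_i}(f+g)\le2\alpha$. Define the Borel set

$$\mathcal B=\{h\in\mathcal H^t:\liminf_i\pi_{n_i}(h)\le4\alpha\}.$$

Fatou's lemma and Markov's inequality yield

$$\mathbb P_g(f+g\in\mathcal B)\ge1/2\qquad\text{whenever }\|f\|_t\le\epsilon.$$

Finally, let $\Pi$ be any compactly supported probability on $\mathcal H^t$. Some ball of radius $\epsilon$, say with center $f_0$, has positive mass. By Fubini's theorem on $C[0,1]^2$, some realization of $g$ satisfies $\Pi\{f:f-f_0+g\in\mathcal B\}>0$. So $\mathcal B$ is not shy. It is contained in the set in the theorem, which is therefore not shy either. □

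## References

Armstrong, T. B. (2021). "Adaptation Bounds for Confidence Bands under Self-Similarity". *Bernoulli* 27(2), pp. 1348–1370.

Bull, A. D. (2012). "Honest Adaptive Confidence Bands and Self-Similar Functions". *Electronic Journal of Statistics* 6, pp. 1490–1516.

Chen, X., T. Christensen, and S. Kankanala (2025). "Adaptive Estimation and Uniform Confidence Bands for Nonparametric Structural Functions and Elasticities". *The Review of Economic Studies* 92(1), pp. 162–196.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). "Anti-Concentration and Honest, Adaptive Confidence Bands". *The Annals of Statistics* 42(5), pp. 1787–1818.

Christensen, J. P. R. (1972). "On Sets of Haar Measure Zero in Abelian Polish Groups". *Israel Journal of Mathematics* 13, pp. 255–260.

Clausel, M. and S. Nicolay (2010). "Some Prevalent Results about Strongly MonoHölder Functions". *Nonlinearity* 23(9), pp. 2101–2116.

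Fraysse, A. (2013). "Why Minimax Is Not That Pessimistic". *ESAIM: Probability and Statistics* 17, pp. 472–484.

Gach, F., R. Nickl, and V. Spokoiny (2013). "Spatially Adaptive Density Estimation by Localised Haar Projections". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49(3), pp. 900–914.

Giné, E. and R. Nickl (2010). "Confidence Bands in Density Estimation". *The Annals of Statistics* 38(2), pp. 1122–1170.

Hoffmann, M. and R. Nickl (2011). "On Adaptive Inference and Confidence Bands". *The Annals of Statistics* 39(5), pp. 2383–2409.

Hunt, B. R., T. Sauer, and J. A. Yorke (1992). "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces". *Bulletin of the American Mathematical Society* 27(2), pp. 217–238.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Ito, H. (2025). "Uniform and Locally Adaptive Quasi-Bayesian Inference for Conditional Moment Models". Working paper, Universitat Pompeu Fabra, version of April 23.

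Jaffard, S. (1991). "Pointwise Smoothness, Two-Microlocalization and Wavelet Coefficients". *Publicacions Matemàtiques* 35(1), pp. 155–168.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). "ε-Entropy and ε-Capacity of Sets in Function Spaces". *Uspekhi Matematicheskikh Nauk* 14(2), pp. 3–86.

Low, M. G. (1997). "On Nonparametric Confidence Intervals". *The Annals of Statistics* 25(6), pp. 2547–2554.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Patschkowski, T. and A. Rohde (2019). "Locally Adaptive Confidence Bands". *The Annals of Statistics* 47(1), pp. 349–381. arXiv:1610.08929.

Ročková, V. and J. Rousseau (2023). "Ideal Bayesian Spatial Adaptation". *Journal of the American Statistical Association* 119(547), pp. 2078–2091. Numbering follows arXiv:2105.12793.
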